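# The Price of Scoring Models Separately: Observations and Model Fits in Model Selection via Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Models estimated by the generalized method of moments (GMM) are usually compared by giving each one a score, such as the GMM minimand, an information criterion, or a cross-validation (CV) error. We prove that no score can remove the cost of model flexibility. For two convex models of $q$ moments at squared distance $\Delta$, a test that knows both models needs order $1/\Delta$ observations. Every score needs order $q/\Delta$ in the worst case, which the unpenalized minimand already attains. This remains true when the two estimations exchange a bounded number of exponentially long messages. We then give a validation procedure that fits each model to the predictions of its rival, and prove that it is optimal: with $k$ model fits, the minimax sample size is of order $(1+q/k^2)/\Delta$. Order $\sqrt q$ fits are therefore necessary and sufficient for a sample size that is free of the dimension.

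## 1 INTRODUCTION

A counterfactual is only as credible as the structural model behind it, so researchers want the data to choose among rival specifications. For GMM models the choice is usually made by a *criterion*. Each model is estimated on its own and receives a number, and the smallest number wins. The number may be the GMM minimand (Rivers and Vuong, 2002) or the minimand plus a penalty (Andrews, 1999).

The difficulty is that a flexible false model can fit better than the true one. Komiyama and Shimao (2018) point out that a parameter count does not measure the flexibility of a model with nonparametric components, and that the right penalty is unknown. Following Yang (2007), they propose CV instead, and they prefer it to the pairwise tests of Smith (1992). Their consistency theorem holds the models and the number of moments fixed, a regime in which the raw minimand is also consistent. This leaves their motivating question open. Can CV, or any other criterion, make the required sample size independent of the flexibility of the models? If not, what can?

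We answer both questions for models whose predicted moments form convex sets. Examples are linear models with convex restrictions and choice models with an unrestricted distribution of consumer types (Fox et al., 2011; Kitamura and Stoye, 2018). For two such models of $q$ moments at squared distance $\Delta$, the worst-case sample sizes have the following orders.

| Procedure | Observations |
|---|---|
| In-sample comparison, CV, or the best possible criterion | $q/\Delta$ (Theorem 1) |
| Best procedure with a fixed number of exchanges between the models | $q/\Delta$ (Theorem 1) |
| Best procedure with $k$ model fits | $(1+q/k^2)/\Delta$ (Theorem 4) |
| Best procedure with full knowledge of both models | $1/\Delta$ (classical) |

The first bound allows unlimited computation, so it covers every penalty, every CV scheme, and every marginal likelihood in which each model has its own prior. The loss also appears in very simple models. Every criterion needs order $\sqrt q/\Delta$ observations for linear models, and order $q/(\Delta\log^3q)$ once inequality restrictions are allowed (Theorem 2). The upper bound in the third line comes from a procedure that only calls each model's existing estimation routine (Theorem 3).

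The last line of the table is due to Burnashev (1979); see also Birgé (1984) and Goldenshluger et al. (2015). Their test solves a convex program in both sets jointly. The closest lower bounds concern testing the fit of a *single* model (Juditsky and Nemirovski, 2002; Blanchard et al., 2018; Müller et al., 2025). They do not imply ours, because a criterion only has to rank two scores computed on the same sample, and noise can cancel. For two fully specified models, the minimand ranks correctly with order $1/\Delta$ observations, although testing either one requires order $\sqrt q/\Delta$. Arlot (2008) proves that penalties depending only on dimension are suboptimal in heteroscedastic regression, and Aiyer et al. (2026) study when scores can rank fully specified generative models. We know of no earlier result that separates all criteria from pairwise tests for convex models, or that determines the trade-off between fits and observations.

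Several of our tools are borrowed. Theorem 1 combines random codes (Wyner, 1975) with round elimination (Miltersen et al., 1998). Theorem 2 uses the moment-matching priors of Juditsky and Nemirovski (2002) and Blanchard et al. (2018). Theorem 3 uses accelerated gradient iterations (Nesterov, 2005; Tseng, 2008). Theorem 4 uses Chebyshev polynomials as in Nemirovsky (1992), and a rotation argument in the spirit of Chewi et al. (2023).

Section 2 sets up the problem and proves the general limit on criteria. Section 3 treats linear models. Section 4 introduces the new procedure, Section 5 proves its optimality, and Section 6 concludes.

## 2 SCORE-BASED APPROACH TO GMM MODEL SELECTION

### 2.1 Setup

Let $v_1,\dots,v_T\in\mathbb R^q$ be i.i.d. moment contributions with mean $\mu$ and covariance at most $I_q$, and let $\bar v$ be their average. Model $i\in\{1,2\}$ has moment function $f^{(i)}(v,\theta)=v-m^{(i)}(\theta)$. A fixed common weight matrix is absorbed into the coordinates.

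**Assumption 1 (convexity).** The set $K_i=m^{(i)}(\Theta^{(i)})$ is nonempty, closed and convex.

The GMM fit of model $i$ to a moment vector $z$ is the Euclidean projection $\Pi_iz$ onto $K_i$. The population minimand is $\operatorname{dist}(\mu,K_i)^2$.

**Assumption 2 (separation).** $\mu\in K_1\cup K_2$ and $\operatorname{dist}(K_1,K_2)^2\ge\Delta>0$.

An *instance* is a pair of models and a distribution satisfying these assumptions. It is *Gaussian* if $v_t\sim N(\mu,I_q)$. A procedure errs when it selects the model that does not contain $\mu$. Its *risk* is the supremum of its error probability over instances. Procedures are measurable, may depend on $(T,q,\Delta)$, and may use a random seed. Our lower bounds carry over to any wider GMM framework that contains the Gaussian instances.

### 2.2 Criteria and benchmarks

**Definition 1.** In a procedure with $\ell$ *messages of $B$ bits*, there is one analyst for each model. Analyst $i$ knows $K_i$, the whole sample and the common seed. The analysts send $\ell$ messages of $B$ bits in turn, with the first speaker fixed in advance. Each then reports a real score, and the model with the smaller score is selected. Ties are broken by a function of the sample, seed and messages. A *criterion* is a procedure with $\ell=0$.

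The CV scores of Komiyama and Shimao, including their version with equilibrium constraints, are criteria. Allowing $\ell>0$ covers any method that passes estimates between the models a fixed number of times at finite precision. An example is evaluating one model at the other's estimate, as in tests in the tradition of Cox (1961).

In-sample comparison is correct when $|\bar v-\mu|<\sqrt\Delta/2$. By Markov's inequality,

$$\text{risk of in-sample comparison}\le \frac{4q}{T\Delta}. \tag{1}$$

Similarly, $r$-fold CV is correct when all fold means are strictly within $\sqrt\Delta/3$ of $\mu$. Its risk is at most $9rq/(\lfloor T/r\rfloor\Delta)$.

A procedure that knows both sets can use a separating hyperplane with margin $\sqrt\Delta/2$ on each side, which gives risk at most $4/(T\Delta)$. Conversely, the Neyman–Pearson lemma for two singleton models gives

$$\text{risk of any procedure}\ge\Phi(-\sqrt{T\Delta}/2), \tag{2}$$

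where $\Phi$ is the standard normal distribution function.

### 2.3 Limit of criteria in model selection

**Theorem 1.** *Let $D=\ell+2$, and suppose that*

$$T\Delta\le 2^{-13}q/D^6,\qquad B\le\exp(2^{-10}q/D^4).$$

*Every procedure with $\ell$ messages of $B$ bits has error probability at least*

$$\tfrac12-9D\exp(-2^{-10}q/D^4)$$

*on some Gaussian instance whose models are polytopes.*

Thus, when $T\Delta$ is a small multiple of $q$, every criterion is exponentially close to a coin toss on some instance. On the same instance the hyperplane test has exponentially small error. By (1), the order $q/\Delta$ is sharp for each fixed $\ell$.

All of our lower bounds use the following reduction. Multiply $\mu$, $\bar v$ and both sets by $\sqrt T$. We then observe $X\sim N(\mu,I_q)$, and the required squared separation is $T\Delta$. The residuals $v_t-\bar v$ are independent of $X$ and have a known law, so they can be treated as part of the seed. The same holds for unused coordinates, which both models set to zero. When bounding the average error under a prior, we may fix the seed.

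### Proof of Theorem 1

We first show that an entry planted in a long list is hard to single out.

**Lemma 1 (planting).** *Let $(A,X)$ be a random pair, where $A$ takes finitely many values and has law $\pi$. Let $\rho(a,x)$ be the density of the joint law with respect to the product of the marginals, and let $\chi$ bound the second moment of $\rho$ under that product.*

*Let $\mathbf A^\circ=(A_1,\dots,A_N)$ be i.i.d. from $\pi$ and independent of $(A,X)$. Obtain $\mathbf A$ by overwriting a uniformly chosen entry with $A$. For each $x$ let $\mathcal E_x$ be a family of sets, let $E(\mathbf a,x)\in\mathcal E_x$ be any selection, and put*

$$\delta=\big|P\{A\in E(\mathbf A,X)\}-P\{A\in E(\mathbf A^\circ,X)\}\big|.$$

*(a) If each $\mathcal E_x$ has at most $2^B$ members, then $\delta\le3\sqrt{(B+1)\chi/N}$.*

*(b) If each $\mathcal E_x$ is totally ordered by inclusion, then $\delta\le4\sqrt{\chi/N}$.*

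*(c) The laws of $(\mathbf A,X)$ and $(\mathbf A^\circ,X)$ are within $\sqrt{\chi/N}$ in total variation.*

*Proof.* Given that position $i$ is overwritten, $(\mathbf A,X)$ has density $\rho(a_i,x)$ with respect to the law of $(\mathbf A^\circ,X)$. The average of these densities has mean one and variance at most $\chi/N$, which gives (c). The same change of measure gives

$$\delta\le\mathbb E\sup_{E\in\mathcal E_X}\Big|\frac1N\sum_i\rho(A_i,X)1_E(A_i)-\int_E\rho(a,X)\,d\pi(a)\Big|.$$

Conditionally on $X$, symmetrize with independent signs $\sigma_i$. The right side is at most

$$\frac2N\,\mathbb E\sup_E\Big|\sum_i\sigma_i\rho(A_i,X)1_E(A_i)\Big|.$$

Put $V^2=\sum_i\rho(A_i,X)^2$, so that $\mathbb EV\le\sqrt{N\chi}$. In case (a), the sub-Gaussian maximal inequality bounds the expected supremum over the signs by $V\sqrt{2\log2^{B+1}}$. In case (b), the sums are partial sums in one fixed order, and Doob's inequality bounds it by $2V$. ∎

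*Proof of Theorem 1.* We may assume $q\ge2^{10}D^4$, since otherwise the bound is negative. Set

$$d=\lfloor q/D\rfloor,\qquad \gamma=\frac d{128D^3},\qquad N=\lceil e^\gamma\rceil,\qquad \tau^2=2^{-10}D^{-4}.$$

Then $\gamma\ge q/(256D^4)\ge4$, so $N\le e^{2\gamma}$ and $B\le e^{\gamma/4}$.

**Step 1: the prior.** Use $D$ blocks of $d$ coordinates. A *label* is a uniform vector in $\{-\tau,\tau\}^d$. Define two random objects recursively, with all labels independent and the objects at level $D+1$ empty.

- A *stem* at level $j$ is a label followed by a list at level $j+1$.
- A *list* at level $j$ has $N$ items, each a label followed by a stem at level $j+1$.

Each path through an object spells a vector in blocks $j,\dots,D$. The model it describes is the convex hull of these vectors. We give each analyst the entire object, which can only help.

We define laws $\mathcal D_j$ for $j=D-1,\dots,1$. Each generates a list $\mathsf L_j$ for one analyst, a stem $\mathsf S_j$ for the other, a mean $(\mu_j,\dots,\mu_D)$, and the index $H$ of the true model. The data are this mean plus independent standard normal noise.

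For $\mathcal D_{D-1}$, draw labels $\mu_{D-1},\mu_D$, a list $\mathsf L_{D-1}$, and a level-$D$ list $\mathsf C$, all independently. Put $\mathsf S_{D-1}=(\mu_{D-1},\mathsf C)$ and choose $H$ by a fair coin. If $H$ holds $\mathsf L_{D-1}$, overwrite a uniformly chosen item of it with $(\mu_{D-1},\mu_D)$. Otherwise overwrite a uniformly chosen item of $\mathsf C$ with $\mu_D$.

For $\mathcal D_j$, draw from $\mathcal D_{j+1}$ and draw a new label $\mu_j$. The holder of $\mathsf L_{j+1}$ receives $\mathsf S_j=(\mu_j,\mathsf L_{j+1})$. The other analyst receives a fresh list $\mathsf L_j$ in which a uniformly chosen item is overwritten with $(\mu_j,\mathsf S_{j+1})$.

By induction, each object taken alone has the law of an ordinary random list or stem. Our prior is $\mathcal D_1$, with the first speaker holding $\mathsf L_1$. Model $H$ contains $\mu$.

**Step 2: separation.** Every label in block $j$ is either a planted copy of $\mu_j$ or independent of $\mu$. There are at most $2DN^D$ labels. By Hoeffding's inequality, every unplanted label $c$ in every block $j$ satisfies

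$$|\langle c,\mu_j\rangle|\le\tau^2d/(4D), \tag{3}$$

except on an event of probability at most $4DN^De^{-4D\gamma}\le4De^{-\gamma/4}$.

Assume (3). Along any path, the planted labels form an initial segment. A path can leave this segment only at a level where its holder has a list, and these levels alternate between the analysts. Let $m\in\{D-1,D\}$ be the last such level of the false model. Every path of the false model leaves by level $m$.

For a path, let $n$ count its planted labels among the first $m$ blocks. Then $n\equiv m-1\pmod2$ in the false model and $n\equiv m\pmod2$ in the true model. Consider the linear function

$$\varphi(x)=\frac1{\tau^2d}\sum_{j\le m}(-1)^{m-j}\langle x_j,\mu_j\rangle .$$

By (3), its value on a path is within $1/4$ of $\sum_{j\le n}(-1)^{m-j}$. This sum depends only on the parity of $n$, and is larger by one when $n\equiv m$. Hence $\varphi$ separates the two convex hulls by at least $1/2$. Since $|\nabla\varphi|^2\le D/(\tau^2d)$,

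$$\operatorname{dist}(K_1,K_2)^2\ge\tau^2d/(4D)\ge2^{-13}q/D^6\ge T\Delta.$$

**Step 3: the second moment.** In each use of Lemma 1 below, $A$ and $X$ are conditionally independent given the mean, which is uniform on a cube. By Jensen's inequality, the second moment is at most its value when $A$ is the mean itself. In one coordinate that density is $1\pm\tanh(\tau x)$, whose second moment is at most $1+\tau^2(1+\tau^2)$. We may therefore take $\chi=e^{2\tau^2dD}=e^{\gamma/4}$. Put

$$\kappa=3\sqrt{(B+1)\chi/N}\le5e^{-\gamma/4}.$$

**Step 4: removing one message.** Consider a deterministic procedure for $\mathcal D_j$, $j\le D-2$, whose first message is $M=M(\mathsf L_j,X)$. Apply Lemma 1 with $A=(\mu_j,\mathsf S_{j+1})$ and $\mathbf A=\mathsf L_j$, and put $M^\circ=M(\mathbf A^\circ,X)$. For fixed $X$, any event in $(M,X,A)$ has at most $2^B$ sections in $A$, one for each message. By part (a), the laws of $(M,X,A)$ and $(M^\circ,X,A)$ are within $\kappa$ in total variation.

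Analysts facing $\mathcal D_{j+1}$ can now proceed as follows. They use the seed to generate $\mu_j$, the data in block $j$, and $\mathbf A^\circ$. Both compute $M^\circ$. The holder of $\mathsf L_{j+1}$ forms $\mathsf S_j$. The other analyst forms $A$ and draws $\mathsf L_j$ from its conditional law under $\mathcal D_j$ given $(M,X,A)$, evaluated at $(M^\circ,X,A)$. The draw is arbitrary where that law is undefined. They then continue as if $M^\circ$ had been sent.

Under $\mathcal D_j$, the pair $(H,\mathsf S_j)$ is conditionally independent of $(\mathsf L_j,M)$ given $(A,X)$. Consequently, the real and simulated laws of $(H,\mathsf S_j,\mathsf L_j,M,X)$ arise by applying the same Markov kernel to the two triples above. The average error increases by at most $\kappa$. The new procedure has one fewer message, and the holder of $\mathsf L_{j+1}$ speaks first.

Fix the best seed and repeat. After $\ell$ steps we have a deterministic criterion for $\mathcal D_{D-1}$.

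**Step 5: no messages.** Let $G$ be the event that this criterion selects the holder of $\mathsf L_{D-1}$. Write $P_{\mathsf L}$ and $P_{\mathsf S}$ for the laws when the list holder and the stem holder, respectively, have the true model. Write $P_0$ for the law with no overwriting.

Condition on $\mathsf C$ and take $A=(\mu_{D-1},\mu_D)$. Given $X$, the event $G$ says that the stem holder's score, a function of $A$, exceeds a threshold determined by $\mathsf L_{D-1}$, strictly or weakly according to the tie rule. These sets of values of $A$ are nested. Lemma 1(b) gives

$$|P_{\mathsf L}(G)-P_0(G)|\le4\sqrt{\chi/N}.$$

Lemma 1(c), applied to $\mathsf C$ and the data in block $D$, gives $|P_{\mathsf S}(G)-P_0(G)|\le\sqrt{\chi/N}$. The average error, $\tfrac12\{1-P_{\mathsf L}(G)+P_{\mathsf S}(G)\}$, is thus at least $\tfrac12-\kappa$.

The original procedure therefore has average error at least $\tfrac12-(\ell+1)\kappa$. After discarding the instances that violate (3), some remaining instance has error at least $\tfrac12-9De^{-\gamma/4}$. ∎

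## 3 LOWER BOUNDS IN LINEAR MODELS

The polytopes in Theorem 1 are mixtures over exponentially many types. Criteria also lose on models that restrict each moment separately.

**Theorem 2.** *For every $\epsilon>0$ there are $c>0$ and $q_0$ such that, for $q\ge q_0$, every criterion has risk at least $\tfrac12-\epsilon$ over each of the following classes of Gaussian instances:*

*(a) both models are affine subspaces, provided $T\Delta\le c\sqrt q$;*

*(b) both models are products of closed intervals, possibly unbounded, provided $T\Delta\le cq/\log^3q$.*

*The order in (a) is sharp. On that class, the criterion $T\operatorname{dist}(\bar v,K)^2+\dim K$ has risk at most $4/(T\Delta)+2q/(T\Delta)^2$.*

### Proof of Theorem 2

The following classical fact is used again in Section 5.

**Lemma 2 (extrapolation).** *For $n\ge1$ there are nodes $t_0,\dots,t_n\in[1/(4n^2),1]$ and real numbers $c_j$ with $\sum_j|c_j|\le5/3$ such that $p(0)=\sum_jc_jp(t_j)$ for every polynomial $p$ of degree at most $n$.*

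*Proof.* Put $u=1/(4n^2)$. Take the extremal points of the Chebyshev polynomial $T_n$ transplanted to $[u,1]$, and let $c_j$ be the Lagrange coefficients at zero. Both the $c_j$ and the values of that polynomial alternate in sign. Hence

$$\sum_j|c_j|=T_n\Big(\frac{1+u}{1-u}\Big)=\cosh\Big(2n\operatorname{artanh}\frac1{2n}\Big)\le\cosh(\log3)=\frac53.\qquad∎$$

*Proof of Theorem 2.* Draw $\mu\sim N(0,I_q)$ and choose the true index $H$ by a fair coin. Given $X$, the $\mu_j$ are independent $N(X_j/2,1/2)$.

Fix a small $\lambda>0$. Independently for each model and coordinate, declare the coordinate *pinned* with probability $\lambda$, *shifted* with probability $\lambda$, and free otherwise. A pinned coordinate has the restriction $x_j=\mu_j$. A shifted coordinate has $x_j=\mu_j+u_j$ in case (a), and $x_j\le\mu_j+u_j$ in case (b). The shifts are independent, with law $\nu_0$ in the true model and $\nu_1$ in the false one. Analyst $i$ sees a description $U_i$, consisting of the types and right-hand sides.

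Let $t$ be the total variation distance between the $q$-fold products of $\nu_0*N(0,\tfrac12)$ and $\nu_1*N(0,\tfrac12)$. Given $X$, the law of each $U_i$ changes by at most $t$ when $H$ changes.

In case (a), let $\nu_0$ be the point mass at zero and let $\nu_1$ be uniform on $\pm\delta$, with $\delta^2=\lambda/\sqrt q$. The chi-square divergence gives

$$t^2\le\cosh(2\delta^2)^q-1\le e^{2\lambda^2}-1.$$

In case (b), put $n=\lceil4\log q\rceil$, $b^2=n/(2e^2)$ and $\delta=b/(4n^2)$. With the notation of Lemma 2, let $\nu_0$ have masses proportional to $c_j^+$ at the points $bt_j-\delta\ge0$. Let $\nu_1$ have masses proportional to $c_j^-$ at those points and to $1$ at $-\delta$. The normalizing constants are equal and at most $4/3$, and the first $n$ moments agree. Expanding the densities in Hermite polynomials relative to $N(0,\tfrac12)$ and using Cauchy–Schwarz gives

$$t\le q\Big(\sum_{i>n}\frac{(2b^2)^i}{i!}\Big)^{1/2}\le qe^{-n/2}\le1/q.$$

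Here $\delta^2=1/(32e^2n^3)$.

In both cases the true model contains $\mu$, and $\nu_1(\{-\delta\})\ge1/2$. With probability tending to one, at least $\lambda^2q/4$ coordinates are pinned in the true model and shifted by $-\delta$ in the false one. The squared separation is then at least $\lambda^2q\delta^2/4$, which has the claimed order.

It remains to control the dependence between the two scores. Condition on $X$ and $H$. For a centered function $\phi$ of one coordinate of one description, the free type contributes a constant to $\mathbb E[\phi\mid\mu_j]$. Cauchy–Schwarz therefore gives

$$\operatorname{Var}\mathbb E[\phi\mid\mu_j]\le2\lambda\,\mathbb E\phi^2.$$

The two descriptions of coordinate $j$ are independent given $\mu_j$, so their maximal correlation is at most $2\lambda$. For vectors of independent pairs, the maximal correlation equals the largest coordinatewise value (Witsenhausen, 1975). Thus any event in $U_1$ and any event in $U_2$ have covariance at most $\lambda/2$ in absolute value.

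Let $S_1,S_2$ be the scores. Using independent randomization, write $S_1=F^{-1}(\xi)$ with $\xi$ uniform. Divide the range of $\xi$ into $L=\lceil\lambda^{-1/2}\rceil$ equal cells. On each cell, bound the event $S_1<S_2$ from above and below by replacing $\xi$ with an endpoint. Since $P\{S_2>F^{-1}(x)\}$ is monotone in $x$, the probability $P(S_1<S_2)$ differs from its value for independent scores by at most

$$1/L+L\lambda/2\le2\sqrt\lambda.$$

The same holds for $S_1\le S_2$. For independent scores, changing $H$ changes either probability by at most $2t$. The average error is therefore at least $\tfrac12-2\sqrt\lambda-t$. Choose $\lambda$ small and then $q$ large, and discard the instances with insufficient separation. This proves (a) and (b).

For the upper bound, work in the scaled coordinates with $X=\mu+Z$, and suppose model 1 is true. Let $P_i$ project onto the direction space of $K_i$, and put $w=\mu-\Pi_2\mu$. The second score minus the first is

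$$|w|^2+2\langle w,Z\rangle+Z'(P_1-P_2)Z-\operatorname{tr}(P_1-P_2).$$

Its mean is $|w|^2\ge T\Delta$ and its variance is at most $4|w|^2+2q$. Chebyshev's inequality completes the proof. ∎

## 4 CROSS-MODEL VALIDATION APPROACH

### 4.1 Algorithm

By Theorem 1, a better order requires many exchanges between the models. Our procedure starts from one model's training fit and repeatedly fits each model to pseudo-data built from the other. This produces a single linear inequality that the rival model must satisfy. The validation sample then measures how strongly that inequality is violated.

**Algorithm 1 (cross-model validation with $s$ steps).** Split the sample into a training part and a validation part of size $n$. Put $a_j=j/2$ and $A_j=j(j+1)/4$. Carry out steps 1–3 for $(i,i')=(1,2)$ and for $(i,i')=(2,1)$.

1. Let $x_0=w_0\in K_i$ be any estimate of $\mu$ computed from the training part.

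2. For $j=1,\dots,s$, compute
$$z_j=\frac{A_{j-1}x_{j-1}+a_jw_{j-1}}{A_j},\qquad y_j=\Pi_{i'}z_j,\qquad r_j=z_j-y_j,$$
$$w_j=\Pi_i\Big(x_0-\sum_{l\le j}a_lr_l\Big),\qquad x_j=\frac{A_{j-1}x_{j-1}+a_jw_j}{A_j}.$$

3. With the convention $0/0=0$, define
$$h^{(i')}_j(x)=\frac{\sum_{l\le j}a_l\langle r_l,x-y_l\rangle}{\big(A_j\sum_{l\le j}a_l|r_l|^2\big)^{1/2}}.$$

Select the model $i$ with the smaller value of $h_s^{(i)}(\bar v_{\mathrm{valid}})$.

The vectors $w_s,x_s$ are needed only in the analysis. With GMM starting values, the algorithm therefore uses $4s$ fits. It requires no penalty or parameter count.

### 4.2 Error probability

Let $\varepsilon=|x_0-\mu|$ be the error of the true model's starting value. Put $\delta_n=8/(n\Delta)$. If $\mathbb Ee^{\langle u,v_t-\mu\rangle}\le e^{|u|^2/2}$ for all $u$, we may instead take $\delta_n=e^{-n\Delta/16}$.

**Theorem 3.** *(a) Under Assumptions 1 and 2, Algorithm 1 has error probability at most*

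$$P\{\varepsilon^2>s^2\Delta/8\}+\delta_n.$$

*(b) Allow the models to overlap. In place of Assumption 2, suppose that one model contains $\mu$ and that, for some $R\ge\sqrt\Delta$, its points within distance $R$ of $\mu$ are at squared distance at least $\Delta$ from the other model. With the scores $\max_{j\le s}h_j^{(i)}(\bar v_{\mathrm{valid}})$, the error probability is at most*

$$P\{\varepsilon^2>\min(s^2\Delta/8,\ R^2/4)\}+s\delta_n.$$

The usual guarantee for CV requires an estimation error smaller than the gap between the models. Part (a) tolerates an error of order $s$ times that gap, and $q$ does not appear in it.

### Proof of Theorem 3

**Lemma 3 (validation inequality).** *The function $h_j^{(i')}$ is affine, has gradient of norm at most one, and is nonpositive on $K_{i'}$. If $\mu\in K_i$ and*

$$\Gamma_j:=\operatorname{dist}(x_j,K_{i'})^2+\frac{|\mu-w_j|^2-|\mu-x_0|^2}{A_j}>0,$$

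*then $h^{(i')}_j(\mu)\ge\sqrt{\Gamma_j}$.*

*Proof.* The gradient bound follows from Cauchy–Schwarz, since $A_j=\sum_{l\le j}a_l$. Nonpositivity follows from the projection inequality $\langle r_l,x-y_l\rangle\le0$ on $K_{i'}$.

The function $F(x)=\tfrac12\operatorname{dist}(x,K_{i'})^2$ is convex with 1-Lipschitz gradient. Its tangent at $z_l$ is $F_l(x)=\langle r_l,x-y_l\rangle-\tfrac12|r_l|^2$. Put

$$\psi_j(x)=\tfrac12|x-x_0|^2+\sum_{l\le j}a_lF_l(x).$$

The point $w_j$ minimizes $\psi_j$ over $K_i$, so

$$\psi_j(x)\ge\psi_j(w_j)+\tfrac12|x-w_j|^2\qquad(x\in K_i). \tag{4}$$

We claim that $\psi_j(w_j)\ge A_jF(x_j)$. This holds for $j=0$. By induction and (4),

$$\begin{aligned}\psi_j(w_j)&\ge A_{j-1}F(x_{j-1})+a_jF_j(w_j)+\tfrac12|w_j-w_{j-1}|^2\\&\ge A_j\big\{F_j(x_j)+\tfrac12|x_j-z_j|^2\big\}\ \ge\ A_jF(x_j).\end{aligned}$$

The second inequality uses $F\ge F_j$, the identity $x_j-z_j=(a_j/A_j)(w_j-w_{j-1})$, and $a_j^2\le A_j$. The third uses the Lipschitz gradient.

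Evaluating (4) at $\mu$ now gives

$$\sum_{l\le j}a_l\langle r_l,\mu-y_l\rangle\ge\tfrac12\sum_{l\le j}a_l|r_l|^2+\tfrac12A_j\Gamma_j.$$

Since $\Gamma_j>0$, some $r_l$ is nonzero. The arithmetic–geometric mean inequality gives the result. ∎

*Proof of Theorem 3.* Let model 1 be true, and condition on the training sample.

(a) Suppose $\varepsilon^2\le s^2\Delta/8$. Since $x_s\in K_1$ and $A_s\ge s^2/4$, we have $\Gamma_s\ge\Delta/2$. By Lemma 3, the affine function $h_s^{(2)}-h_s^{(1)}$ is at least $\sqrt{\Delta/2}$ at $\mu$ and has gradient of norm at most two. Chebyshev's inequality, or the sub-Gaussian tail bound, shows that it is nonpositive at $\bar v_{\mathrm{valid}}$ with probability at most $\delta_n$.

(b) Suppose also that $\varepsilon\le R/2$. Let $j\ge1$ be the first index with $A_j\ge2\varepsilon^2/\Delta$, so that $j\le s$. If $w_1,\dots,w_j$ lie within $R$ of $\mu$, so does their convex combination $x_j$, and $\Gamma_j\ge\Delta/2$.

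Otherwise $\Gamma_l\ge3R^2/(4A_j)$ for some $l\le j$. If $j=1$, this is at least $\Delta$. If $j>1$, then

$$A_j\le3A_{j-1}<6\varepsilon^2/\Delta\le3R^2/(2\Delta),$$

so again $\Gamma_l\ge\Delta/2$.

In every case some $h_l^{(2)}(\mu)$ is at least $\sqrt{\Delta/2}$. Compare this function with each of $h_1^{(1)},\dots,h_s^{(1)}$ as in (a), and take a union bound. ∎

**Remark 1 (nearby or overlapping models).** If the false model has population minimand $Q>0$, part (b) always applies with $R^2=\Delta=Q/4$. Its condition on the starting value holds whenever $\varepsilon^2\le Q/32$. Up to a constant, this is the usual requirement for CV.

**Remark 2 (many models).** Among $M$ candidates, compare each in turn with the current winner. This takes only $M-1$ comparisons. If the true model is at squared distance at least $\Delta$ from each rival, a union bound gives (a) with $(M-1)\delta_n$ in place of $\delta_n$. With sub-Gaussian data, order $(\log M)/\Delta$ validation observations suffice.

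## 5 OPTIMAL TRADE-OFF BETWEEN FITS AND OBSERVATIONS

**Definition 2.** A procedure with $k$ *fits* sees the whole sample and learns about the models only through at most $k$ adaptive queries. A query specifies any $i\in\{1,2\}$ and $z\in\mathbb R^q$, and returns $\Pi_iz$ exactly. Let $T^*(q,k,\Delta)$ be the least sample size at which such a procedure has risk at most $1/4$.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for all $q\ge1$, $k\ge2$ and $0<\Delta\le1$,*

$$\frac{c_1}\Delta\Big(1+\frac q{k^2}\Big)\le T^*(q,k,\Delta)\le\frac{c_2}\Delta\Big(1+\frac q{k^2}\Big).$$

*The lower bound already holds for Gaussian instances with compact models.*

Lower bounds from convex optimization do not give this directly, because the sample itself points toward the solution. We construct two nearly parallel balls and attach a spike reaching $\mu$ to the true one. We then show that $k$ fits cannot find the spike, even with the help of the sample.

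### Proof of Theorem 4

For the upper bound with $k\le3$, use (1). For $k\ge4$, use Algorithm 1 with $s=\lfloor k/4\rfloor$, $T=2n$, and $x_0=\Pi_i\bar v_{\mathrm{train}}$. Projection is nonexpansive, so $\mathbb E\varepsilon^2\le q/n$. Theorem 3(a) bounds the risk by $8(1+q/s^2)/(n\Delta)$.

For the lower bound, (2) gives $T^*>1/\Delta$. It therefore suffices to treat $q\ge C_0k^2$ for a large absolute constant $C_0$. Put $m=\lfloor q/6\rfloor$, so that $m\ge4(k+1)^2$. We use the reduction of Section 2.3 and fix the seed.

**Step 1: the instance.** Apply Lemma 2 with $n=k$. Put $\lambda_j=t_j/2$ and $\omega_j=|c_j|/\sum_l|c_l|$. By Cauchy–Schwarz,

$$\sum_j\omega_jp(\lambda_j)^2\ge9/25\quad\text{whenever }\deg p\le k\text{ and }p(0)=1. \tag{5}$$

Let $d_j=\lceil m\omega_j\rceil+\lceil m/(k+1)\rceil$ and $d=\sum_jd_j$. Then $2m\le d\le3m$, so $2d\le q$, and $d_j\ge4(k+1)$.

Write $\mathbb R^d=\bigoplus_jE_j$ orthogonally, with $\dim E_j=d_j$. Let $\Lambda$ multiply $E_j$ by $\lambda_j$, and put $S=\Lambda^{1/2}$ and $C=(I-\Lambda)^{1/2}$. Both $S^2$ and $C^2$ are at least $I/(8k^2)$.

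Draw $a\sim N(0,I_d)$. Let $\mathbb B$ be the closed ball about zero of radius $\eta|a|$, where $\eta=\sqrt{0.99}$. The maps

$$\iota_\pm(x)=\big(Cx,\ \pm S(x-a)\big)$$

are isometric embeddings into $\mathbb R^{2d}$, and both send $a$ to $\mu=(Ca,0)$. Model 1 uses $\iota_+$ and model 2 uses $\iota_-$. The true model is the image of $\operatorname{conv}(\mathbb B\cup\{a\})$, and the false model is the image of $\mathbb B$.

By the parallelogram law,

$$|\iota_+(x)-\iota_-(x')|^2\ge\frac{|x-x'|^2+|x+x'-2a|^2}{8k^2}=\frac{|x-a|^2+|x'-a|^2}{4k^2}.$$

One of $x,x'$ lies in $\mathbb B$, and $1-\eta\ge1/200$. Hence

$$\operatorname{dist}(K_1,K_2)^2\ge|a|^2/(400k)^2. \tag{6}$$

Let $X=\mu+Z$ with $Z$ standard normal. Finally, apply an independent uniformly random orthogonal map $O$ of $\mathbb R^{2d}$ to both models and to the data.

**Step 2: what a fit returns.** In unrotated coordinates, the projection of $z=(z',z'')$ onto $\iota_\pm(G)$, for a closed convex set $G$, is $\iota_\pm(\Pi_Gy)$, where

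$$y=Cz'\pm Sz''+\Lambda a. \tag{7}$$

The projection of $y$ onto $\mathbb B$ is a multiple of $y$. By the projection inequality, it is also the projection onto $\operatorname{conv}(\mathbb B\cup\{a\})$ whenever

$$\langle y,a\rangle\le\eta|y||a|. \tag{8}$$

Consider a *reference run* of the procedure on the data $OX$, in which both models are images of $\mathbb B$. If (8) holds at all its queries, this run coincides with the real run whichever model is true.

**Step 3: the queries stay in a small subspace.** Given $g_1,\dots,g_t\in\mathbb R^{2d}$, let $\mathcal U_t\subset\mathbb R^d$ be spanned by the components, in all the $E_j$, of both halves of $X,g_1,\dots,g_t$. This space is invariant under $C$ and $S$. Put

$$\mathcal P_t=\operatorname{span}\{\Lambda a,\dots,\Lambda^ta\},\qquad \mathcal H_t=(C\mathcal P_t+\mathcal U_t)\times\big(S(\mathbb Ra+\mathcal P_t)+\mathcal U_t\big),$$

with $\mathcal P_0=\{0\}$. For $t\le k$ we have $\dim\mathcal H_t\le4(k+1)^2+2k+1<2d$.

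If $z\in\mathcal H_{t-1}+\mathbb Rg_t$, then (7) shows that

$$y\in\mathcal P_t+\mathcal U_t\quad\text{and}\quad\iota_\pm(\Pi_{\mathbb B}y)\in\mathcal H_t. \tag{9}$$

We claim that $g_1,\dots,g_k$ can be chosen i.i.d. standard normal and independent of $(a,Z)$, so that the $t$-th unrotated query of the reference run lies in $\mathcal H_{t-1}+\mathbb Rg_t$.

Let $\mathcal F_t$ be generated by $a,Z,g_1,\dots,g_t$ and the restriction of $O$ to $\mathcal H_t$. We maintain two properties by induction:

- The data and the first $t$ answers are $\mathcal F_t$-measurable.
- Given $\mathcal F_t$, the map $O$ is uniform among orthogonal maps with that restriction.

Both hold at $t=0$, since $X\in\mathcal H_0$.

The $t$-th query is $\mathcal F_{t-1}$-measurable. Choose an $\mathcal F_{t-1}$-measurable unit vector $e\perp O\mathcal H_{t-1}$ such that the query lies in $O\mathcal H_{t-1}+\mathbb Re$. Given $\mathcal F_{t-1}$, the vector $O^{-1}e$ is uniform on the unit sphere of $\mathcal H_{t-1}^\perp$. Multiply it by an independent chi variable with $\dim\mathcal H_{t-1}^\perp$ degrees of freedom, and add an independent standard normal vector in $\mathcal H_{t-1}$. The result $g_t$ is standard normal and independent of $\mathcal F_{t-1}$, and the unrotated query lies in $\mathcal H_{t-1}+\mathbb Rg_t$.

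Conditioning on $g_t$ reveals only $O^{-1}e$ about $O$. The space $\mathcal H_t$ is then determined and contains $O^{-1}e$. Revealing $O$ on $\mathcal H_t$ therefore preserves conditional uniformity. By (9), it also determines the $t$-th answer. This proves the claim, and every vector $y$ in the reference run lies in $\mathcal P_k+\mathcal U_k$.

**Step 4: the spike is far from that subspace.** Let $a^{(j)}$ be the component of $a$ in $E_j$. Since $\mathcal U_k$ is the direct sum of the spaces $\mathcal U_k\cap E_j$,

$$\operatorname{dist}(a,\mathcal P_k+\mathcal U_k)^2=\min_{\deg p\le k,\ p(0)=1}\ \sum_jp(\lambda_j)^2\operatorname{dist}(a^{(j)},\mathcal U_k\cap E_j)^2. \tag{10}$$

Condition on $X,g_1,\dots,g_k$, which determine $\mathcal U_k$. Then $a$ is normal with covariance $(I+C^2)^{-1}$ and mean $(I+C^2)^{-1}CX'$, where $X'$ is the first half of $X$. The mean belongs to $\mathcal U_k$. On each $E_j$, the covariance is a scalar of size at least $1/2$.

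Also $\dim(\mathcal U_k\cap E_j)\le2(k+1)\le d_j/2$. The $j$-th squared distance in (10) is thus at least half of a chi-square variable with at least $d_j/2$ degrees of freedom. We use the bound $P(\chi^2_\nu\le\nu/2)\le e^{-\nu/16}$. It shows that the $j$-th squared distance is at least $d_j/8$ for every $j$, except with probability at most

$$(k+1)\exp\{-m/(32(k+1))\}.$$

For $C_0$ large, this event and $m\le|a|^2\le9m/2$ hold together with probability at least $0.9$. In that case (5), (10) and $d_j\ge m\omega_j$ give

$$\operatorname{dist}(a,\mathcal P_k+\mathcal U_k)^2\ge9m/200\ge|a|^2/100.$$

The projection of $a$ onto $\mathcal P_k+\mathcal U_k$ then has norm at most $\eta|a|$, so (8) holds at every query.

**Step 5: the risk.** With probability at least $0.9$, we have $|a|^2\ge m$ and the procedure makes the same selection whichever model is true. One of those two selections is wrong. By (6), the risk is at least $0.45$ whenever $T\Delta\le m/(400k)^2$. This proves the lower bound. ∎

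## 6 CONCLUSION

In the worst case over convex models, the cost of flexibility comes from evaluating the models separately. No penalty or validation scheme applied to one model at a time improves on the order of in-sample comparison. Fitting the models to each other does: $k$ fits divide the dimension term by $k^2$, and no procedure does better.

These results are minimax statements, so they are compatible with CV outperforming in-sample comparison in particular designs. The constants have not been optimized, and we do not claim that the power $D^6$ in Theorem 1 is sharp. The guarantees for Algorithm 1 rely on convexity and on moments that separate data from parameters. Extending them to nonconvex models, and to models with an estimated first stage, remains open.

## References

Aiyer, S., Y. Mansour, S. Moran, and H. Shao (2026). A theoretical framework for statistical evaluability of generative models. Preprint.

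Andrews, D. W. K. (1999). Consistent moment selection procedures for generalized method of moments estimation. *Econometrica* 67, 543–563.

Arlot, S. (2008). Choosing a penalty for model selection in heteroscedastic regression. arXiv:0812.3141.

Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probability and Mathematical Statistics* 3, 259–282.

Blanchard, G., A. Carpentier, and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics* 12, 3713–3735.

Burnashev, M. V. (1979). On the minimax detection of an inaccurately known signal in a white Gaussian noise background. *Theory of Probability and Its Applications* 24, 107–119.

Chewi, S., J. de Dios Pont, J. Li, C. Lu, and S. Narayanan (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Cox, D. R. (1961). Tests of separate families of hypotheses. *Proceedings of the Fourth Berkeley Symposium* 1, 105–123.

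Fox, J. T., K. Kim, S. P. Ryan, and P. Bajari (2011). A simple estimator for the distribution of random coefficients. *Quantitative Economics* 2, 381–418.

Goldenshluger, A., A. Juditsky, and A. Nemirovski (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics* 9, 1645–1712.

Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics* 30, 498–527.

Kitamura, Y. and J. Stoye (2018). Nonparametric analysis of random utility models. *Econometrica* 86, 1883–1909.

Komiyama, J. and H. Shimao (2018). Cross validation based model selection via generalized method of moments. arXiv:1807.06993.

Miltersen, P. B., N. Nisan, S. Safra, and A. Wigderson (1998). On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences* 57, 37–49.

Müller, M. M., Y. Luo, and R. F. Barber (2025). Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.

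Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8, 153–175.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* 103, 127–152.

Rivers, D. and Q. Vuong (2002). Model selection tests for nonlinear dynamic models. *Econometrics Journal* 5, 1–39.

Smith, R. J. (1992). Non-nested tests for competing models estimated by generalized method of moments. *Econometrica* 60, 973–980.

Tseng, P. (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28, 100–113.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21, 163–179.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Annals of Statistics* 35, 2450–2473.
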